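# Updating Imprecise Continuous-Time Hidden Markov Chains in Polynomial Time, However Unlikely the Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of updated lower expectations for imprecise continuous-time hidden Markov chains, up to a guaranteed error $\epsilon$. The algorithm of Krak, De Bock and Siebes controls the absolute error of an auxiliary function, whose root is the quantity of interest. We show that it can need exponentially many steps to locate this root, already with four states and one observation. We then give an algorithm that depends only polylogarithmically on the lower probability of the observations. Our main result, for rational polyhedral models, removes this dependence altogether. The runtime is polynomial in the input length, in $1/\epsilon$ and in the product $\tau$ of the time horizon and the largest rate, even when the observations have lower probability zero. Both algorithms also handle a broad class of functions on several time points. Finally, if $\tau$ may be exponentially large, approximation within a constant error is PSPACE-hard.

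## 1. Introduction

An *imprecise continuous-time Markov chain* (ICTMC) describes a system with finitely many states whose transition rates are only known to lie in a given set. If the state can only be observed through noisy outputs, one obtains an *imprecise continuous-time hidden Markov chain* (ICTHMC). The basic inference for such a model is the *updated lower expectation* $\mu_*$ of a function of the states, given some observed outputs.

Krak et al. (2017b) introduced this model and characterised $\mu_*$ as the largest root of a function $G$. Their main result, for functions on one time point, is a recursion that evaluates $G$ in polynomial time, combined with a bisection search for the root.

That runtime is polynomial in the inverse of the *absolute* error on $G$. However, the slope of $G$ can be as small in magnitude as the lower probability $p$ of the observations. To certify an error $\epsilon$ on $\mu_*$, the available estimates therefore ask for about $\tau^2/(\epsilon p)$ steps, where $\tau$ is the time horizon multiplied by the largest rate. Typically, $p$ is exponentially small in the number of observations. It may also be zero while $\mu_*$ is well defined, and then these estimates certify nothing.

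In this paper, we bound the error on $\mu_*$ itself.

- The difficulty is real: the existing algorithm can need $\Omega(p^{-1/4})$ steps to achieve error $1/4$ (Proposition 1).
- For arbitrary ICTHMC's with $p>0$, a number of steps polynomial in $\log(1/p)$ suffices (Theorem 3).
- For rational polyhedral models, $\mu_*$ is computable in time polynomial in the input length, $\tau$ and $1/\epsilon$, *whenever it is defined* (Theorem 4, our main result).
- In this last statement, $\tau$ cannot be replaced by $\log\tau$ unless P = PSPACE (Theorem 5).

The algorithms also cover time averages and other functions on several time points, which Krak et al. (2017b) left for future work. The proofs are collected in the appendix, in the order in which the results are stated.

### 1.1 Related Work

Numerical methods for ICTMC's were developed by Škulj (2015, 2020), Krak et al. (2017a), and Erreygers and De Bock (2017). Fearnley et al. (2016) give higher-order methods for the same differential equation, in the setting of Markov decision processes. All of these control an absolute error. For updating, a method of fixed order thus leaves a power of $1/p$ in the bound, and no absolute error bound by itself settles the case $p=0$.

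In discrete time there is no discretisation error, and efficient algorithms are available both for updating (de Cooman et al., 2010; Baier et al., 2014; Češka et al., 2026; Skurka et al., 2026) and for structured functions on several time points (De Bock et al., 2021). For a precise continuous-time chain, small transition probabilities can be computed with small relative error (Xue and Ye, 2013). Badings et al. (2024) condition such a chain on observations whose times are uncertain. Our recursion differs in being non-linear and acting on functions of both signs.

Several of our tools are classical. We use uniformisation (Jensen, 1953), componentwise backward error (Oettli and Prager, 1964), and Picard iterates, which Fearnley et al. (2016) also apply to this equation. Our hardness proof follows the plan of Fearnley et al. (2020) for priced timed games: truth assignments become time slots, connectives become minima and maxima, and quantifiers become slowly decaying signals. Their construction uses costs on edges, which we do without.

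## 2. Preliminaries

Let $\mathcal X$ be a state space with $d\ge2$ elements. Functions on finite sets are ordered pointwise and carry the maximum norm. The indicator of a set $B$ is $\mathbb I_B$, and $s\wedge1:=\min\{s,1\}$. "Homogeneous" means non-negatively homogeneous.

### 2.1 Imprecise Continuous-Time Markov Chains

Let $\mathcal Q$ be a non-empty, bounded, convex set of rate matrices that is the product of its sets of rows. Let $\mathcal M$ be a non-empty set of initial distributions. The ICTMC of Krak et al. (2017a) consists of the processes, not necessarily Markovian, that are consistent with $\mathcal Q$ and $\mathcal M$. We denote its lower and upper expectations by $\underline{\mathbb E}$ and $\overline{\mathbb E}$, and put
$$[\underline Qh](x):=\inf_{Q\in\mathcal Q}[Qh](x),\qquad \underline{\mathbb E}_{\mathcal M}[h]:=\inf_{a\in\mathcal M}a\cdot h .$$
**The unit of time is chosen so that $|Q(x,x)|\le1$ for all $Q\in\mathcal Q$ and $x\in\mathcal X$.**

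We use the following facts (Škulj, 2015; De Bock, 2017; Krak et al., 2017a).

- The equation $v'=\underline Qv$ with $v(0)=h$ has a unique solution $v(t)=T_th$.
- The operator $T_t=\lim_N(I+\frac tN\underline Q)^N$ is monotone, superadditive, homogeneous and non-expansive.
- The lower expectation of $h(X_{s+t})$, given $X_s=x$ and finitely many earlier states, is $[T_th](x)$.
- Lower expectations can be iterated: a function may be replaced by its lower expectation given the states at the time points up to an intermediate one.

### 2.2 Updating the Model

Fix time points $0=t_0<\dots<t_n=\tau$, with $n\ge1$, and let $\Delta_i:=t_{i+1}-t_i$. The observation at $t_i$ enters through its likelihood $g_i:\mathcal X\to[0,1]$. This is the probability of the observed event, or the rescaled density of the observed point, given the state. If nothing is observed at $t_i$, then $g_i=1$. Write $g:=\prod_ig_i(X_{t_i})$ and $p:=\underline{\mathbb E}[g]$.

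Let $f$ be a function of $X_{t_0},\dots,X_{t_n}$, rescaled to take values in $[0,1]$. If $\overline{\mathbb E}[g]>0$, its updated lower expectation is
$$\mu_*:=\inf\left\{\frac{\mathbb E_P[gf]}{\mathbb E_P[g]}:\ P\text{ in the ICTMC},\ \mathbb E_P[g]>0\right\}.\tag{1}$$
This covers the definitions of Krak et al. (2017b) for both discrete and continuous outputs. With $G(\mu):=\underline{\mathbb E}[g(f-\mu)]$, Equation (1) immediately gives the *generalised Bayes' rule*
$$G(\mu)\ge0\iff\mu\le\mu_*.\tag{2}$$

### 2.3 Functions on Several Time Points

We say that $f$ has *width* $W$ if $f=F(z_n)$, where $z_{-1}$ is fixed, $z_i=\chi_i(z_{i-1},X_{t_i})$, and each $z_i$ ranges over at most $W$ values. The maps $\chi_i$ and the $[0,1]$-valued map $F$ are given as tables.

A function on one time point has width at most $d$. The maximum of functions $f_i(X_{t_i})$ with values in $[0,1]$ has width at most $(n+1)d$. Their average has width $O(n/\epsilon)$ after the $f_i$ are rounded down to a grid of mesh $\epsilon/2$, which lowers $\mu_*$ by at most $\epsilon/2$.

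For any function $\varphi$ of $z_n$, define
$$\begin{aligned}
v_n[\varphi](z,x)&:=g_n(x)\,\varphi(\chi_n(z,x)),\\
v_i[\varphi](z,x)&:=g_i(x)\,\bigl[T_{\Delta_i}\,v_{i+1}[\varphi](\chi_i(z,x),\cdot)\bigr](x).
\end{aligned}\tag{3}$$
Given the states at $t_0,\dots,t_i$, the memory $z_i$ is known and the likelihoods so far are non-negative constants. Iterating lower expectations therefore yields $\underline{\mathbb E}[g\varphi]=\underline{\mathbb E}_{\mathcal M}[v_0[\varphi]]$, where we suppress the argument $z_{-1}$. Taking $\varphi=F-\mu$ gives $G(\mu)$, using at most $W$ applications of each $T_{\Delta_i}$. For functions on one time point, this is equivalent to the recursion of Krak et al. (2017b).

## 3. Discretising Time

### 3.1 Uniform Grids

Krak et al. (2017b) replace $T_t$ by $(I+\frac tN\underline Q)^N$. The following example shows what this can cost.

Let $\mathcal X=\{0,1,2,3\}$, with initial state $0$. The rate from $0$ to $1$ lies in $[0,1]$. The rates from $1$ to $2$ and from $2$ to $3$ equal one, and there are no other transitions. There is a single observation, at $t_1=1$, with $g_1=(\beta^4,\beta^2,\beta,1)$ for some $\beta\in(0,1)$. Thus $p=\beta^4$. Let $f$ be the indicator of $X_1\ne2$.

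**Proposition 1.** *In this model, $\mu_*\ge1/2$. If $T_1$ is replaced by $(I+\frac1N\underline Q)^N$ with $2\le N\le1/(8\beta)$, then the largest root of the resulting approximation of $G$ is less than $1/4$.*

For $\beta=2^{-b}$, the input has length $O(b)$, while the uniform grid needs $\Omega(2^b)$ steps.

The example also refutes a conjecture of Krak et al. (2017b, Section 4.2). It states that, for observed events shrinking to a point, the infimum of the limits of the precise updated expectations equals the limit of the updated lower expectations. Appendix B gives the short argument.

### 3.2 Geometric Grids

Since $T_th$ may vanish through cancellation, we do not aim for a small relative error in $T_th$. Instead, we attribute the error to a small relative change in $h$. For $\theta\in\mathbb R$, let
$$\Phi_\theta h:=e^{\theta}\max\{h,0\}+e^{-\theta}\min\{h,0\}.$$
A perturbation of this kind can be moved through the whole of (3), until it acts on $F-\mu$. There it amounts to a shift of $\mu$ by $O(|\theta|)$, whatever the value of $p$.

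Let $t>0$ and $0<\delta\le\theta\le1$. Put $K:=\lceil6t+\log_2(16/\delta)\rceil$ and choose $\eta\in[\theta/(4K^2),\theta/(2K^2)]$. Let $N\ge0$ be the least integer with $t(1+\eta)^{-N}\le\delta/8$, and let $s_j:=t(1+\eta)^{j-N}$. We define $\hat T_th:=h_N$, where
$$h_0:=h,\qquad h_{j+1}:=h_j+\frac{\eta s_j}{1+\eta s_j}\,\underline Qh_j .$$

**Proposition 2.** *The operator $\hat T_t$ uses $N=O\bigl(K^2\theta^{-1}\log((2+t)/\delta)\bigr)$ evaluations of $\underline Q$, and for every $h$,*
$$T_t\Phi_{-\theta}h-\delta\|h\|\ \le\ \hat T_th\ \le\ T_t\Phi_\theta h+\delta\|h\| .$$

The absolute part $\delta$ of the error can thus be made exponentially small at polynomial cost.

## 4. Inference Algorithms

### 4.1 Solving the Generalised Bayes' Rule

An *$\alpha$-test* at $\mu$ is a procedure that returns a true statement among "$\mu_*\ge\mu-\alpha$" and "$\mu_*\le\mu+\alpha$".

Let $\epsilon\in(0,1/2)$, and start from the bracket $[0,1]$. Run a test at the midpoint of the bracket, with $\alpha$ a quarter of its width. This gives a new bracket for $\mu_*$ of three quarters of that width. Repeat until the width is at most $\epsilon$. The lower endpoint then lies in $[\mu_*-\epsilon,\mu_*]$, so it is a conservative approximation. It remains to construct the tests.

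### 4.2 Observations with Positive Lower Probability

If $p>0$, it suffices to run (3) with $\hat T$ in place of $T$ and to inspect the sign of the result.

**Theorem 3.** *Consider any ICTHMC, any observations with $p>0$, and any $f$ of width $W$. Let $L:=\log\bigl(n(2+\tau)/(\epsilon p)\bigr)$. A number in $[\mu_*-\epsilon,\mu_*]$ can be computed with*
$$O\!\left(\frac{W\,(\tau^2+n^2L^2)\,L}{\epsilon}\right)$$
*evaluations of $\underline Q$ and $O(L)$ evaluations of $\underline{\mathbb E}_{\mathcal M}$. The value of $p$ need not be known.*

For example, if all likelihoods are at least $c>0$, then $\log(1/p)\le(n+1)\log(1/c)$. The bound is then polynomial in the number of observations.

### 4.3 Arbitrary Observations

If $p=0$, then $G$ vanishes to the left of $\mu_*$, and we must distinguish zero from negative numbers that can be extremely small. In the chain of Section 3.1, for instance, $h=(0,-r,1,1)$ gives $[T_1h](0)\approx-r^2/2$ for small $r>0$. The number of relevant digits can thus double within a single interval.

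We show that, up to a perturbation $\Phi_{-\theta}$, sufficiently small negative values matter only through their sign. The algorithm can therefore enlarge them to a fixed magnitude after every interval, which prevents the doubling from accumulating.

Call an instance *rational polyhedral* if $\mathcal M$ and the row sets of $\mathcal Q$ are polytopes, given by rational inequalities or vertices, and the $t_i$, $g_i$ and $F$ are rational. All numbers are written in binary.

**Theorem 4.** *There is a deterministic algorithm that, given a rational polyhedral instance with $\overline{\mathbb E}[g]>0$ and a rational $\epsilon\in(0,1/2)$, returns a number in $[\mu_*-\epsilon,\mu_*]$. Its number of bit operations is polynomial in the input length, $\tau$ and $1/\epsilon$.*

Theorems 3 and 4 also allow one form of imprecise outputs. Suppose that the likelihood at $t_i$ may be any function of $X_{t_0},\dots,X_{t_i}$ between given bounds $\underline g_i(X_{t_i})$ and $\overline g_i(X_{t_i})$, and let all infima and suprema range over these choices too. Then (3) holds with multiplication by $g_i(x)$ replaced by $r\mapsto\min\{\underline g_i(x)r,\overline g_i(x)r\}$. The proofs apply unchanged, since they only use that this map multiplies each half-line by a given constant in $[0,1]$.

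## 5. Long Time Horizons

The horizon $\tau$ can be exponential in the input length, so one might hope to replace it by $\log\tau$ in Theorem 4. The next result rules this out unless P = PSPACE.

**Theorem 5.** *For rational polyhedral instances, it is PSPACE-hard to distinguish $\mu_*\ge0.99$ from $\mu_*\le0.01$. This remains true with two observations, $p>0$, a precise initial distribution, row sets with at most three vertices, and $f$ the indicator of a state at time zero.*

Over long horizons, logarithms of small lower probabilities behave like piecewise linear signals, which can evaluate a quantified Boolean formula. Updating takes a ratio of two such probabilities and so makes the answer visible.

## 6. Conclusions and Future Work

Updated lower expectations for ICTHMC's can be computed with a guaranteed error without paying for the improbability of the observations by a power of $1/p$. The cost is polylogarithmic in $1/p$ in general, and has a polynomial bound free of $p$ for rational polyhedral models. A polylogarithmic dependence on the horizon is impossible unless P = PSPACE.

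The algorithm of Theorem 3 differs from the existing one essentially in its step sizes. The polynomial in Theorem 4 has a high degree, which we have not tried to optimise. It would be useful to reduce it, and to find higher-order versions of Proposition 2.

## Appendix A. Extended Preliminaries

By our choice of time unit, $A:=I+\underline Q$ is a lower envelope of stochastic matrices. It is therefore monotone, superadditive, homogeneous and non-expansive. The operators $U_t:=e^tT_t$ form a semigroup and satisfy $U_th=h+\int_0^tAU_sh\,ds$. Their Picard iterates
$$U^0_th:=h,\qquad U^{k+1}_th:=h+\int_0^tAU^k_sh\,ds$$
are monotone and homogeneous. By induction, $\|U_t^{k}h-U_t^{k-1}h\|\le\|h\|t^{k}/k!$, so that
$$\|U_th-U^k_th\|\le\|h\|\,e^t\frac{t^{k+1}}{(k+1)!}.\tag{4}$$

The map $\Phi_\theta$ is monotone, preserves signs, is $e^{|\theta|}$-Lipschitz and increases with $\theta$. Also, $\Phi_\theta\Phi_{\theta'}=\Phi_{\theta+\theta'}$. For $\theta\ge0$, the functions $\Phi_{-\theta}h$ and $\Phi_\theta h$ are the minimum and maximum of $e^{-\theta}h$ and $e^\theta h$. Hence every monotone homogeneous map $H$ satisfies, for $e^{-\theta}\le c\le e^\theta$,
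$$H\Phi_{-\theta}h\ \le\ \Phi_{-\theta}Hh\ \le\ c\,Hh\ \le\ \Phi_\theta Hh\ \le\ H\Phi_\theta h.\tag{5}$$
This applies in particular to the maps $\varphi\mapsto v_i[\varphi]$.

## Appendix B. Proofs of the Results in Section 3

**Proof of Proposition 1.** Let $h:=(\beta^4,\beta^2,-\beta,1)$, so that $2G(1/2)=[T_1h](0)$. Started in state $1$, the chain is precise, and
$$[T_th](1)\ge e^{-t}(\beta^2-\beta t+t^2/2)>0.$$
The function $y(t):=[T_th](0)$ therefore satisfies $y'=\min\{0,[T_th](1)-y\}\ge-|y|$, and remains positive. By (2), $\mu_*\ge1/2$.

Let $\Delta:=1/N$. The operator $(I+\Delta\underline Q)^N$ is dominated by any product of $N$ matrices $I+\Delta Q$ with $Q\in\mathcal Q$. Let the uncertain rate be one in the penultimate step and zero in all others. The final distribution is then $(1-\Delta,\Delta(1-\Delta),\Delta^2,0)$. So the approximation of $G(1/4)$ is at most
$$\beta^4+\beta^2\Delta-\tfrac14\beta\Delta^2=\beta\Delta^2\bigl(\beta^3N^2+\beta N-\tfrac14\bigr)<0.$$
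Since the approximation is non-increasing in $\mu$, the claim follows. ∎

**Proof of the claim about the conjecture.** Take outputs in $[0,1]$ with $P(Y\le\beta\mid x)$ equal to $\beta^5,\beta^3,\beta^2,\beta$ for $x=0,1,2,3$. Observe $Y_1\in[0,\beta]$ and let $\beta\downarrow0$. The likelihood is proportional to $g_1$.

Fix a process, and let $q$ be its distribution of $X_1$. By Proposition 1, $q_2\beta\le q_0\beta^4+q_1\beta^2+q_3$ for all $\beta$, so $q_2=0$ or $q_3>0$. In both cases the updated expectation of $f$ tends to $1$. The infimum of the limits is thus $1$.

For given $\beta$, however, let the uncertain rate be one on $[1-\beta,1]$ and zero before. Then $q_1\sim\beta$, $q_2\sim\beta^2/2$ and $q_3\sim\beta^3/6$, and the corresponding updated expectations tend to $7/10$. The updated lower expectations therefore have limit superior at most $7/10$. ∎

**Proof of Proposition 2.** By homogeneity, assume $\|h\|\le1$. We first show that, for $e^{-\eta}\le\lambda\le1$,
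$$U^k_s\Phi_{-k\eta}h\le U^k_{\lambda s}h\le U^k_s\Phi_{k\eta}h.\tag{6}$$
This is trivial for $k=0$. By a change of variables, the induction hypothesis and (5),
$$U^{k+1}_{\lambda s}h=h+\int_0^s\lambda AU^k_{\lambda r}h\,dr\le h+\int_0^sAU^k_r\Phi_{(k+1)\eta}h\,dr\le U_s^{k+1}\Phi_{(k+1)\eta}h.$$
The lower bound is symmetric, and neither bound uses the size of $h$.

Let $\pi(r):=r$ for $r<s_0$, and $\pi(r):=s_j$ for $s_j\le r<s_{j+1}$. Then $e^{-\eta}r\le\pi(r)\le r$. Define
$$y^0(s):=h,\qquad y^{k+1}(s):=h+\int_0^sAy^k(\pi(r))\,dr.$$
With $c_k:=\eta k(k-1)/2$, we claim that
$$U^k_s\Phi_{-c_k}h\le y^k(s)\le U^k_s\Phi_{c_k}h.$$
Indeed, the upper bound for $k$ and (6) give $y^k(\pi(r))\le U^k_r\Phi_{c_k+k\eta}h$. Applying $A$ and integrating gives the upper bound for $k+1$. The lower bound is symmetric.

The $y^k$ converge to a function $y$, with the same estimate as in (4). We have $c_K\le\theta/4$ and
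$$\frac{t^{K+1}}{(K+1)!}\le\Bigl(\frac{et}{K+1}\Bigr)^{K+1}\le2^{-K-1}\le\frac{\delta}{32}.$$
Since $\|\Phi_{\pm\theta/4}h\|\le2$, it follows that
$$T_t\Phi_{-\theta/4}h-\delta/8\le e^{-t}y(t)\le T_t\Phi_{\theta/4}h+\delta/8.\tag{7}$$

The limit satisfies $y(s_0)=U_{s_0}h$ and $y(s_{j+1})=(I+\eta s_jA)y(s_j)$. Therefore $y(t)=\Pi\,\hat T_tU_{s_0}h$, where $\Pi:=\prod_{j<N}(1+\eta s_j)$. Because $\sum_{j<N}\eta s_j=t-s_0$, the number $c:=e^t/\Pi$ satisfies
$$0\le\log c\le s_0+\eta t^2/2\le\theta/2 .$$
Multiplying (7) by $c\le2$ and using (5), we find
$$T_t\Phi_{-\theta}h-\delta/4\le\hat T_tU_{s_0}h\le T_t\Phi_\theta h+\delta/4.$$
Finally, $\hat T_t$ is a composition of convex combinations of $I$ and $A$, so it is non-expansive. As $\|U_{s_0}h-h\|\le e^{s_0}-1\le\delta/4$, the inequalities follow. The bound on $N$ is immediate from its definition. ∎

## Appendix C. Proof of the Result in Section 4.2

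**Proof of Theorem 3.** For $\alpha,p_0\in(0,1]$, let
$$\theta_i:=\frac\alpha8\Bigl(\frac{\Delta_i}\tau+\frac1n\Bigr),\qquad\delta:=\frac{\alpha p_0}{8n}.$$
Then $\delta\le\theta_i$ and $\sum_i\theta_i=\alpha/4$. For $\|\varphi\|\le1$, run (3) with $T_{\Delta_i}$ replaced by $\hat T_{\Delta_i}$, with parameters $\theta_i$ and $\delta$. Call the resulting functions $\hat v_i$, and let $\hat G:=\underline{\mathbb E}_{\mathcal M}[\hat v_0]$. Every $\hat v_i$ has norm at most one.

Suppose that
$$v_{i+1}[\Phi_{-c}\varphi]-r\le\hat v_{i+1}\le v_{i+1}[\Phi_c\varphi]+r.$$
By Proposition 2 and (5), the same then holds at level $i$, with $c+\theta_i$ and $e^{\theta_i}r+\delta$ in place of $c$ and $r$. Starting from $c=r=0$, we end with $c=\alpha/4$ and $r\le2n\delta$. Hence
$$\underline{\mathbb E}[g\,\Phi_{-\alpha/4}\varphi]-\alpha p_0/4\le\hat G\le\underline{\mathbb E}[g\,\Phi_{\alpha/4}\varphi]+\alpha p_0/4.\tag{8}$$

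We first find a lower bound on $p$. For $\varphi=1$ and $\alpha=1$, Equation (8) gives $p/2-p_0/4\le\hat G\le2p+p_0/4$. Try $p_0=2^{-2^j}$ for $j=0,1,\dots$, until $\hat G\ge3p_0$. At that point $p_0\le p$. The search stops at the latest when $p_0\le p/7$, so $\log(1/p_0)=O(L)$.

Fix this $p_0$ and let $\varphi=F-\mu$. We have $\|\Phi_{\pm\alpha/4}\varphi-\varphi\|\le\alpha/2$. Moreover, superadditivity gives $G(\nu+\alpha/2)\le G(\nu)-\alpha p/2$ for every $\nu$. So (8) implies
$$G(\mu+\alpha)\le\hat G\le G(\mu-\alpha).$$
By (2), the sign of $\hat G$ provides an $\alpha$-test.

The tests in Section 4.1 have $\alpha\ge\epsilon/4$. By Proposition 2, each of them uses
$$O\Bigl(W\sum_i\frac{(\Delta_i^2+L^2)L}{\theta_i}\Bigr)=O\Bigl(\frac{W(\tau^2+n^2L^2)L}{\alpha}\Bigr)$$
evaluations of $\underline Q$. The values of $1/\alpha$ grow geometrically and sum to $O(1/\epsilon)$.

It remains to count the search for $p_0$. Its $j$-th trial obeys the same bound, with $\alpha=1$ and with $L$ replaced by $L_0+2^j$, where $L_0:=\log(n(2+\tau))$. We may start the search at the first $j$ with $2^j\ge L_0$. These bounds then also grow geometrically, and their sum is $O(W(\tau^2+n^2L^2)L)$. ∎

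## Appendix D. Proof of the Result in Section 4.3

We construct an $\alpha$-test at $\mu$. Let $\varphi:=F-\mu$ and $\theta:=\log\bigl(1+\frac{\alpha}{10(n+1)}\bigr)$. Let $\mathcal A_x$ be the set of vertices of the $x$-th row set of $I+\mathcal Q$. These are probability vectors, and $[Ah](x)=\min_{a\in\mathcal A_x}a\cdot h$. The algorithm never enumerates them.

Fix a power of two $\xi$ such that $100\xi$ is at most each of the following:

- $\theta/d$, $e^{-\tau}$ and every $\Delta_i$;
- every non-zero value of $|\varphi|$ and of the $g_i$;
- every non-zero entry of a vertex of $\mathcal M$ or an element of some $\mathcal A_x$.

The vertices of a rational polytope have a binary length bounded by an explicit polynomial in that of its description (Schrijver, 1986, Theorem 10.2). So we can compute such a $\xi$ with $\log(1/\xi)$ polynomial in $\tau$ and the lengths of the input, $\mu$ and $\alpha$.

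### D.1 Avoidable and Unavoidable Sets

Given $B\subseteq\mathcal X$, let $B_0:=B$ and
$$B_{j+1}:=B_j\cup\{x:\ a\cdot\mathbb I_{B_j}>0\text{ for all }a\in\mathcal A_x\}.$$
These sets stabilise at $B^*:=B_{d-1}$. Let $\mathcal S:=\mathcal X\setminus B^*$. For $x\in\mathcal S$, call $a\in\mathcal A_x$ *safe* if it is supported in $\mathcal S$. Every $x\in\mathcal S$ has a safe vertex. Let $R(x)\subseteq\mathcal S$ be the smallest set that contains $x$ and the supports of all safe vertices of its elements.

**Lemma 6.** *Let $s\ge0$.*

1. *If $x\in B^*$, then $[U_s\mathbb I_B](x)\ge(\xi^2(s\wedge1))^{d-1}$.*
2. *If $w\le0$ on $\mathcal S$, $x\in\mathcal S$ and $z\in R(x)$, then $[U_sw](x)\le(\xi^3(s\wedge1))^d\,w(z)\le0$.*

**Proof.** For $s\le1$, induction on $j$ in the integral equation gives $U_s\mathbb I_B\ge(\xi s)^j/j!$ on $B_j$. Moreover, $U_s\mathbb I_B$ is non-decreasing in $s$, and $j!\le\xi^{-j}$ for $j\le d$. This proves the first claim.

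For the second, choose a stochastic matrix $P$ as follows. Its row at $x\in\mathcal S$ is the average of at most $d$ safe vertices whose supports cover those of all safe vertices of $x$. Its other rows are arbitrary vertices. Since $Ay\le Py$ for all $y$, the Picard iterates give $U_sw\le e^{sP}w$. The matrix $P$ never leaves $\mathcal S$. It leads from $x$ to $z$ in some number $j<d$ of steps, each of probability at least $\xi^2$. Hence $e^{sP}(x,z)\ge(\xi^2s)^j/j!$, and the claim follows. ∎

### D.2 Stability of Negative Values

Write $\tilde h\preceq_rh$ if $\tilde h\le h+r$ and $\operatorname{sgn}\tilde h\le\operatorname{sgn}h$. The next lemma serves two purposes. With $\tilde h=h$, it separates negative values from zero. With $\rho$ arbitrarily small, it shows that the size of small negative entries is irrelevant.

**Lemma 7.** *Let $0<\gamma\le\xi$, $\sigma:=\gamma\xi^{20d}$, $\kappa:=\sigma^d$, $0<\rho\le\kappa$ and $t\in[\xi,\tau]$. Suppose that $\|h\|\le2$ and that $h$ takes no value in $(0,\gamma)$. Suppose also that $\tilde h\preceq_\kappa h$, and that $\tilde h\le-\rho$ wherever $h<0$. Then*
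$$[T_th](x)<0\quad\Longrightarrow\quad[T_t\Phi_{-\theta}\tilde h](x)\le-\rho^{10d^2}.$$

**Proof.** By monotonicity, we may increase $\tilde h$ so that it equals $h+\kappa$ where $h>0$, zero where $h=0$, and $\min\{h+\kappa,-\rho\}$ where $h<0$. Then $\|\tilde h-h\|\le\kappa$, and the two functions have the same signs.

Let $B:=\{h>0\}$, $\sigma':=\rho\sigma$, $\omega:=(\sigma')^d$ and $\Psi:=\Phi_{-8\xi}$. We will use that $\Psi c\le c-4\xi|c|$ for real $c$, and that $\Phi_{-\theta}\le\Psi^{2d+3}$.

**Step 1: short times.** Let $a$ be a probability vector whose non-zero entries are at least $\xi$. We show that
$$a\cdot U^d_s\Psi h<0\text{ for some }s\in(0,\sigma]\quad\Longrightarrow\quad a\cdot U^d_{\sigma'}\Psi^{2d+2}\tilde h<0.\tag{9}$$

Consider pairs of real functions, $\ell$ on $(0,\sigma]$ and $\psi$ on $(0,\sigma']$. Call such a pair *null* if $\ell\ge0$ and $\psi\le0$. Call it *$k$-matched* if it is null, or if there are an integer exponent $j\ge0$ and a coefficient $c$ such that
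$$\ell(s)\ge(c-\sigma\xi^{-k})s^j,\qquad\psi(s)\le cs^j,\qquad c\in[-\xi^{-k},-\rho\xi^k]\cup[\gamma\xi^k,\xi^{-k}].$$
Increasing $k$ or decreasing $\psi$ preserves this property. We only need $k\le6d+3$, for which $\sigma\le\gamma\xi^{2k+2}$. In particular, a pair with a positive coefficient has $\ell(s)\ge\frac12\gamma\xi^ks^j$. There are three closure rules.

*(a) Let the pairs $(\ell_y,\psi_y)$ be $k$-matched, and let the weights $a_y\in\{0\}\cup[\xi,1]$ sum to at most two. Then $(\sum a_y\ell_y,\sum a_y\Psi\psi_y)$ is $(k+2)$-matched.*

Discard null pairs and zero weights. If nothing remains, the result is null. Otherwise, let $j$ be the least exponent, and let $S:=\sum a_yc_y$ and $M:=\sum a_y|c_y|$, where both sums range over the pairs of exponent $j$. Then $M\ge\rho\xi^{k+1}$, and
$$\sum a_y\ell_y\ge(S-4\sigma\xi^{-k})s^j,\qquad\sum a_y\Psi\psi_y\le(S-4\xi M+2\xi^{-k}\sigma')s^j\le(S-2\xi M)s^j.$$
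Let $c$ be whichever of $S$ and $S-2\xi M$ is larger in absolute value. Then $\xi M\le|c|\le2M\le4\xi^{-k}$. If some coefficient of exponent $j$ is positive, then $|c|\ge\gamma\xi^{k+2}\ge\rho\xi^{k+2}$. Otherwise $c\le-M\le-\rho\xi^{k+1}$. In both cases $c$ is admissible.

*(b) The pointwise minimum of finitely many $k$-matched pairs is $(k+1)$-matched.*

Suppose first that some coefficient is negative. Among the pairs with a negative coefficient, take the least exponent $j$, and then the least coefficient $c$ of that exponent. Those of higher exponent have $\ell\ge-2\sigma\xi^{-k}s^j$, while null and positive pairs have $\ell\ge0$. So $(j,c)$ works for the minimum.

If no coefficient is negative and some pair is null, the minimum is null. Otherwise all coefficients are positive. Take the greatest exponent $j$, and then the least coefficient $c$ of that exponent. Pairs of lower exponent have $\ell\ge\gamma\xi^ks^j/(2\sigma)\ge\xi^{-k}s^j\ge cs^j$, so again $(j,c)$ works.

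*(c) Integration from zero turns a $k$-matched pair that is null or has exponent $j<d$ into a $(k+1)$-matched pair.*

Indeed, the exponent becomes $j+1$ and the coefficient becomes $c/(j+1)$, where $j+1\le1/\xi$.

Now let $h':=\Psi h$ and $\tilde h':=\Psi\tilde h$. For each state $y$, the constant pair $(h'(y),\tilde h'(y))$ is $1$-matched: it is null if $h(y)=0$, and otherwise we take $c=\tilde h'(y)$. By (5),
$$U_s^{i+1}\Psi^{2i+2}\tilde h'\le\Psi\tilde h'+\Psi\Bigl(\int_0^sA\,\Psi U^i_r\Psi^{2i}\tilde h'\,dr\Bigr).$$
Apply (a) to each vertex, then (b), then (c), and finally (a) with two weights equal to one. By induction on $i\le d$, the pairs
$$\bigl([U^i_sh'](y),\ [U^i_s\Psi^{2i}\tilde h'](y)\bigr)$$
are $(6i+1)$-matched, with exponents at most $i$.

One more use of (a) and (5) shows that $(a\cdot U^d_s\Psi h,\ a\cdot U^d_s\Psi^{2d+2}\tilde h)$ is $(6d+3)$-matched. If its first function is negative somewhere, it must have a negative coefficient. This proves (9).

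**Step 2: vectors with mass on $B^*$.** Let $u(s):=U_s\Phi_{-\theta}\tilde h$, and let $a$ be as in Step 1, with $a\cdot\mathbb I_{B^*}>0$. We show that
$$a\cdot U_sh<0\quad\Longrightarrow\quad a\cdot u(s')\le-\omega\tag{10}$$
for $s\in(0,t]$, where $s':=s$ if $s\ge\sigma$, and $s':=\sigma'$ otherwise.

Let $m(s):=\gamma\xi^{2d}(s\wedge1)^{d-1}$, and note that $m(s)\ge\omega$ for $s\ge\sigma'$. Let $w$ be $\Psi^kh$ or $\Psi^k\tilde h$, with $k\le2d+2$. Then $\|w\|\le6$ and $w-\Psi w\ge2\xi\gamma\mathbb I_B$. Superadditivity and Lemma 6 give
$$a\cdot U_s\Psi w\le a\cdot U_sw-2m(s),\tag{11}$$
while (4) gives
$$\|U_sw-U^d_sw\|\le6s^{d+1}\le m(s)\qquad\text{for }s\le\sigma.\tag{12}$$

If $s\ge\sigma$, then $a\cdot U_s\tilde h\le e^\tau\kappa\le\sigma^d/\xi\le m(s)$. By (11), $a\cdot U_s\Psi\tilde h\le-m(s)$.

If $s<\sigma$, then (11) and (12) give $a\cdot U_s^d\Psi h<0$. By (9) and (12), $a\cdot U_{\sigma'}\Psi^{2d+2}\tilde h\le m(\sigma')$. By (11), $a\cdot U_{\sigma'}\Psi^{2d+3}\tilde h\le-m(\sigma')$. In both cases, (10) follows.

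**Step 3: conclusion.** Suppose that $[U_th](x)<0$. If $x\in B^*$, apply (10) with $s=t$ to the point mass at $x$. This gives $u(t)(x)\le-\omega$.

Now let $x\in\mathcal S$. By Lemma 6, both $U_sh$ and $u(s)$ are non-positive on $\mathcal S$ for all $s$. If $h(z)<0$ for some $z\in R(x)$, the same lemma gives $u(t)(x)\le-\rho\xi^{4d}\le-\omega$.

In the remaining case, $h=0$ on $R(x)$. We claim that $a\cdot U_sh<0$ for some $z\in R(x)$, some unsafe $a\in\mathcal A_z$ and some $s\in(0,t]$. Otherwise, since the safe vertices of these states are supported in $R(x)$, the function $D(s):=\max_{z\in R(x)}|[U_sh](z)|$ would satisfy $D(s)\le\int_0^sD(r)\,dr$. Gronwall's inequality would give $D(t)=0$, a contradiction.

By (10), $a\cdot u(s')\le-\omega$ for some $s'\in[\sigma',t]$. Since $\|u'\|\le6e^\tau\le1/(2\xi)$, we have $u'(r)(z)\le a\cdot u(r)\le-\omega/2$ for $r\in[s'-\xi\omega,s']$. Hence $u(s'-\xi\omega/2)(z)\le-\xi\omega^2/4$. Lemma 6, applied to the remaining time of at least $\xi\omega/2$, yields
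$$u(t)(x)\le-(\xi^4\omega/2)^d\,\xi\omega^2/4.$$

Finally, $e^{-t}\ge\xi$ and $\rho^{2d}\le\omega\le\xi^{20}$. In every case, therefore, $e^{-t}u(t)(x)\le-\omega^{2d+3}\le-\rho^{10d^2}$. ∎

### D.3 The Algorithm

**Proof of Theorem 4.** Let
$$\gamma_i:=\xi^{5d(n+1-i)},\quad\gamma:=\xi\gamma_0,\quad\kappa:=(\gamma\xi^{20d})^d,\quad\rho:=\kappa\xi^2,\quad\delta:=\rho^{10d^2}/5.$$
Run (3), replacing each application $T_{\Delta_i}h$ by the following function $w$. First compute $y:=\hat T_{\Delta_i}\Phi_{-2\theta}h-2\delta$, with parameters $\theta$ and $\delta$. Then put
$$w(x):=\begin{cases}y(x)&\text{if }y(x)\ge\gamma_i/\xi,\\0&\text{if }-4\delta\le y(x)<\gamma_i/\xi,\\\min\{y(x),-\rho/\xi\}&\text{if }y(x)<-4\delta.\end{cases}$$
Call the resulting functions $\hat v_i$. The test returns "$\mu_*\ge\mu-\alpha$" if $\underline{\mathbb E}_{\mathcal M}[\hat v_0]\ge0$, and "$\mu_*\le\mu+\alpha$" otherwise.

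**Invariants.** By construction, $\|\hat v_i\|\le e^{3\theta(n-i)}\le2$, and $\hat v_i$ takes no value in $(-\rho,0)\cup(0,\gamma_i)$. Let $r_n:=0$ and $r_i:=e^{3\theta}r_{i+1}+2\rho/\xi$, so that $r_i\le4n\kappa\xi\le\kappa/2$. We prove by backward induction that
$$v_i[\Phi_{-4\theta(n-i)}\varphi]\ \preceq_{r_i}\ \hat v_i\ \le\ v_i[\varphi].\tag{13}$$

This is trivial for $i=n$. For the induction step, fix $z$ and write
$$T:=T_{\Delta_i},\qquad h:=\hat v_{i+1}(z,\cdot),\qquad\tilde h:=v_{i+1}[\Phi_{-4\theta(n-i-1)}\varphi](z,\cdot).$$
The relation $\preceq_r$ is preserved when both sides are multiplied by a number in $[0,1]$, and when its left side decreases. By (5) and monotonicity, it therefore suffices to show that
$$T\Phi_{-4\theta}\tilde h\ \preceq_{r_i}\ w\ \le\ Th.\tag{14}$$
Let $h_1:=\Phi_{-3\theta}h$ and $\tilde h_1:=\Phi_{-3\theta}\tilde h$. Then $\|h_1\|\le2$ and $\tilde h_1\preceq_\kappa h_1$, and the positive values of $h_1$ are at least $\gamma_{i+1}/2\ge\gamma$. Proposition 2 gives
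$$Th_1-4\delta\le y\le T\Phi_{-\theta}h\le Th.\tag{15}$$

We start with the right-hand inequality in (14). If $w(x)\ne0$, then $w(x)\le y(x)\le[Th](x)$. If $w(x)=0$, then $[Th](x)\ge0$. For otherwise, Lemma 7 applied to the pair $(h,h)$ would give $y(x)\le-5\delta$.

For the left-hand relation, we distinguish two cases.

Suppose that $w(x)\neq0$. Then $y(x)\le w(x)+\rho/\xi$, so (15) gives
$$[T\Phi_{-\theta}\tilde h_1](x)\le[Th_1](x)+e^{3\theta}r_{i+1}\le w(x)+r_i.$$
If $w(x)>0$, the sign condition is trivial. If $w(x)<0$, then $[Th_1](x)<0$ by (15). Lemma 7, applied to $(h_1,\tilde h_1)$ with a sufficiently small positive number in place of $\rho$, then gives $[T\Phi_{-\theta}\tilde h_1](x)<0$.

Suppose that $w(x)=0$. We must show that $[T\Phi_{-\theta}\tilde h_1](x)\le0$. Let $B:=\{h>0\}$. If $x\notin B^*$, this is the second part of Lemma 6. If $x\in B^*$, note that $h_1-\Phi_{-\theta}h_1\ge\xi\gamma_{i+1}\mathbb I_B$, and that $[T\mathbb I_B](x)\ge\xi^{3d-2}$ by the first part. Superadditivity and (15) then give
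$$[T\Phi_{-\theta}\tilde h_1](x)\le[T\Phi_{-\theta}h_1](x)+2\kappa\le\gamma_i/\xi+4\delta+2\kappa-\gamma_{i+1}\xi^{3d-1}\le0,$$
because $4\delta+2\kappa\le\gamma_i=\gamma_{i+1}\xi^{5d}$. This proves (14), and hence (13).

**Correctness.** If $\underline{\mathbb E}_{\mathcal M}[\hat v_0]\ge0$, then $G(\mu)\ge0$ by (13), and so $\mu_*\ge\mu$.

Otherwise, $a\cdot\hat v_0<0$ for some vertex $a$ of $\mathcal M$. Let $\tilde h:=v_0[\Phi_{-4n\theta}\varphi]$. If $\hat v_0\le0$ on the support of $a$, the sign condition in (13) gives $a\cdot\tilde h<0$. If not, then
$$a\cdot\Phi_{-\theta}\tilde h\le a\cdot\Phi_{-\theta}\hat v_0+\kappa\le-\tfrac12\theta\xi\gamma_0+\kappa<0.$$
In both cases, (5) yields $\underline{\mathbb E}[g\,\Phi_{-(4n+1)\theta}\varphi]<0$. Since $\Phi_{-(4n+1)\theta}\varphi\ge\varphi-\alpha$, we find $G(\mu+\alpha)<0$, and so $\mu_*<\mu+\alpha$.

**Runtime.** We have $\log(1/\delta)=O(nd^4\log(1/\xi))$ and $1/\theta=O(n/\alpha)$. By Proposition 2, the test uses polynomially many evaluations of $\underline Q$, each consisting of $d$ linear programs.

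The number $e^\theta$ is rational, and we choose $\eta$ to be a power of two, so the test can be run in exact arithmetic. Each step acts on the current values as an affine map, whose coefficients are built from vertices, step sizes, likelihoods and the constants above. These coefficients have polynomial length. As there are polynomially many steps, all values have a common denominator of polynomial length, and they are bounded.

Finally, Section 4.1 uses $O(\log(1/\epsilon))$ tests. In each of them $\alpha\ge\epsilon/4$, and $\mu$ and $\alpha$ have length $O(\log(1/\epsilon))$. ∎

## Appendix E. Proof of the Result in Section 5

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer, 1973).

For $c\in(0,1]$ and functions $y,\bar y$ on an interval starting at zero, define
$$\mathsf H_c(y,\bar y)(t):=\max_{0\le s\le t}\bigl(\max\{y(s),\bar y(s)\}-c(t-s)\bigr),\qquad\mathsf L_c(y,\bar y):=-\mathsf H_c(-y,-\bar y).$$
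A *circuit* is a list of *signals* $y_1,\dots,y_K$, with rational parameters. Each signal is either affine with slope in $[-1,1]$, or obtained from two earlier ones, possibly equal, by some $\mathsf H_c$ or $\mathsf L_c$.

All signals are piecewise linear and $1$-Lipschitz. An $\mathsf H_c$-signal starts at the maximum of its inputs and dominates that maximum. Its slope is at least $-c$, and equals $-c$ wherever the domination is strict. The dual statements hold for $\mathsf L_c$. Moreover, $\mathsf H_1$ and $\mathsf L_1$ are the pointwise maximum and minimum, so signals can be clamped between constants.

**Lemma 8.** *From a quantified Boolean formula, one can compute in polynomial time a rational $a\in(0,1]$ and a circuit on $[0,1]$ with all $|y_k(0)|\le1$, such that $y_K(1)=a$ if the formula is true and $y_K(1)=-a$ otherwise.*

**Proof.** Let the formula be in prenex form with $m$ variables, and let $N:=2^m$. We work on $[0,N]$, with initial values in $[-N,N]$. The rescaling $y(t)\mapsto y(Nt)/N$ then gives the result.

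Identify true with $1$ and false with $-1$. For $0<a\le\omega<1$, say that $y$ *encodes* a Boolean sequence $b(0),\dots,b(N-1)$, with amplitude $a$ and delay $\omega$, if
$$|y|\le a,\qquad y=a\,b(0)\text{ on }[0,1],\qquad y=a\,b(k)\text{ on }[k+\omega,k+1]\text{ for }k\ge1.$$
We call $y$ *high* or *low* where it equals $a$ or $-a$. The following operations are available.

*Thresholds.* For an integer $1\le D<N$, clamping $t-D-\omega/2$ to $[-\omega/2,\omega/2]$ encodes the sequence "$k\ge D$".

*Connectives.* After clamping to a common amplitude, minimum and maximum give conjunction and disjunction. For negation, we construct $-y$ alongside every signal $y$ by the dual operation, which doubles the size of the circuit.

*Windows.* For an integer $D\ge1$, let
$$(\Diamond_Db)(k):=\max\{b(j):\ \max\{0,k-D\}\le j\le k\}.$$
Suppose that $y$ encodes $b$ with delay $\omega<1/4$. For real $r>0$ and any signal $\bar y$ with $|\bar y|\le a\le\omega$, put $c:=a/(r+\omega)$, and let $\mathsf O_r\bar y$ be $\mathsf H_c(\bar y,\bar y)$ clamped to $[-c\omega,c\omega]$. Read all intervals as intersected with $[0,N]$. Since $a-cr=c\omega$ and $a-c(r+2\omega)=-c\omega$, the signal $\mathsf O_r\bar y$ is

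- high at $t$ if $\bar y$ is high somewhere in $[t-r,t]$;
- low at $t$ if $\bar y$ is low throughout $[t-r-2\omega,t]$.

First form $\bar y:=-\mathsf O_\omega(-y)$. It is low on $[j+\omega,j+1+\omega]$ if $b(j)$ is false, and high on $[j+4\omega,j+1]$ if $b(j)$ is true. For $j=0$, these intervals extend back to zero. In particular, consecutive false terms produce an uninterrupted low interval. The two properties above then show that $\mathsf O_D\bar y$ encodes $\Diamond_Db$ with delay $4\omega$.

Now let $b_i(k)$ be true if the $i$-th binary digit of $k$ is one. The sequence $b_{m-1}$ is a threshold. For $1\le i<m$ and $D:=2^{i-1}$, the term $b_{i-1}(k)$ is true exactly when $k\ge D$ and $b_i$ is constant on $\{k-D,\dots,k\}$. Thus
$$b_{i-1}=(k\ge D)\wedge\neg(\Diamond_Db_i\wedge\Diamond_D\neg b_i).$$
So we can encode all the digits. We can therefore also encode the value $\phi_0(k)$ of the quantifier-free part of the formula at the digits of $k$, where digit $0$ represents the innermost variable.

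Let $\ell_i:=b_0\wedge\dots\wedge b_{i-1}$, which expresses that $k\equiv-1\pmod{2^i}$; for $i=0$ it is the constant true. Define
$$\phi_{i+1}:=\begin{cases}\Diamond_{2^i}(\phi_i\wedge\ell_i)&\text{if variable }i\text{ is existential},\\\neg\Diamond_{2^i}(\neg\phi_i\wedge\ell_i)&\text{if it is universal}.\end{cases}$$
If $\ell_{i+1}(k)$ holds, the only indices in the window that satisfy $\ell_i$ are $k-2^i$ and $k$, and they differ only in digit $i$. By induction, whenever $\ell_i(k)$ holds, $\phi_i(k)$ is the value of the formula with its $i$ innermost variables quantified. So $\phi_m(N-1)$ is the truth value of the whole formula, and it can be read off at time $N$.

We used $O(m)$ windows, so an initial delay of $4^{-O(m)}$ suffices. All parameters then have polynomial length. ∎

**Proof of Theorem 5.** Take the circuit of Lemma 8, and assume without loss of generality that $y_1$ is the affine signal $0$. Let $\Lambda:=(10K/a)^2$ and $C:=5\Lambda$. We construct a model with exit rates at most $5\Lambda$ and time points $0,1,2$. Changing the unit of time turns it into an instance with $\tau=10\Lambda$, of polynomial length.

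**The model.** For each $k$ there is a *signal state* $x_k$ and a *loading state* $x_k^\circ$. There is also an absorbing sink. The output reveals which of these three types the state has. We observe a signal state at time $1$, and a state other than the sink at time $2$.

We specify the rates through the equation $v'=\underline Qv$, for functions that vanish at the sink. Write $v_k$ and $w_k$ for the values at $x_k$ and $x_k^\circ$. We require that $w_k'=-\Lambda(1-y_k(0))w_k$ and
$$v_k'=w_k+\begin{cases}-\Lambda(3-c)v_k&\text{if }y_k\text{ is affine with slope }c,\\-\Lambda(3+c)v_k+v_i+v_j&\text{if }y_k=\mathsf H_c(y_i,y_j),\\\min\{-\Lambda(3-c)v_k,\ -5\Lambda v_k+v_i,\ -5\Lambda v_k+v_j\}&\text{if }y_k=\mathsf L_c(y_i,y_j).\end{cases}\tag{16}$$
Each linear expression, together with $w_k$, defines a row of a rate matrix once the unused exit rate is directed to the sink. The row set is the convex hull of these rows.

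The recursion (3) for $\varphi=1$ has two phases, each of length one. In both, we compare $v_k$ with sub- and supersolutions of the scalar Lipschitz equation (16), by induction on $k$.

**First phase.** Initially all $v_k$ and $w_k$ equal one, so that $w_k(t)=\exp(-\Lambda(1-y_k(0))t)$. We claim that
$$C^{-1}w_k\le v_k\le4^kw_k.$$
At $v_k=w_k/C$, the right-hand side of (16) is non-negative. Since $w_k$ is non-increasing, $w_k/C$ is a subsolution.

The function $u:=4^{k-1}(1+3t)w_k$ satisfies $u'\ge-2\Lambda u+3\cdot4^{k-1}w_k$. Every exit rate in (16) is at least $2\Lambda$. For an $\mathsf H_c$-signal we have $w_i,w_j\le w_k$. For an $\mathsf L_c$-signal, we bound the minimum using an input $i$ with $y_i(0)=y_k(0)$, for which $w_i=w_k$. In each case there are at most three positive terms, each at most $4^{k-1}w_k$. So $u$ is a supersolution, and the claim follows.

**Second phase.** The observation at time $1$ sets all $w_k$ to zero and leaves the $v_k$ unchanged. Restart the clock, and let
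$$E_k(t):=\exp\bigl(\Lambda(y_k(t)-1-3t)\bigr).$$
Then $C^{-1}E_k(0)\le v_k(0)\le4^kE_k(0)$, and $-4\Lambda E_k\le E_k'\le0$ almost everywhere. We claim that
$$C^{-k}E_k\le v_k\le C^kE_k.\tag{17}$$
For affine signals, $v_k/E_k$ is constant. For the others, let $\ell:=C^{-k}E_k$.

Suppose that $y_k=\mathsf H_c(y_i,y_j)$. Where $y_k$ exceeds both inputs, $\ell'=-\Lambda(3+c)\ell$. Where it equals one of them, say $y_i$, we have $v_i\ge5\Lambda\ell$, so the right-hand side of (16) at $\ell$ is non-negative. Thus $\ell$ is a subsolution. Furthermore, $E_i,E_j\le E_k$ and $E_k'\ge-\Lambda(3+c)E_k$. So $(4^k+2C^{k-1}t)E_k$ is a supersolution, and it is at most $C^kE_k$.

Suppose that $y_k=\mathsf L_c(y_i,y_j)$. Then $\ell'\le-\Lambda(3-c)\ell\le0$ and $v_i,v_j\ge5\Lambda\ell$, so $\ell$ is a subsolution. Let $u:=C^kE_k$. Where $y_k$ is below both inputs, $u'=-\Lambda(3-c)u$. Where it equals one of them, say $y_i$, we have $u'\ge-4\Lambda u\ge-5\Lambda u+v_i$. Thus $u$ is a supersolution. This proves (17).

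**The query.** Let the initial distribution be uniform on $\{x_1,x_K\}$, and let $f$ be the indicator of $X_0=x_K$. By (17), $p=(v_1(1)+v_K(1))/2>0$. Started in $x_1$, the chain is precise. For $\mu\in[0,1]$, we therefore have
$$2G(\mu)=(1-\mu)v_K(1)-\mu v_1(1),\qquad\text{so that}\qquad\mu_*=\frac{v_K(1)}{v_K(1)+v_1(1)}.$$
By (17), $\log(v_K(1)/v_1(1))$ differs from $\Lambda y_K(1)=\pm100K^2/a$ by at most $2K\log C\le20K^2/a$. Hence $\mu_*\ge0.99$ if the formula is true, and $\mu_*\le0.01$ if it is false. ∎
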